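# The sample complexity of pattern classification with trained networks: a margin of order $1/m$ is enough

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider two-layer networks whose output weights have magnitudes summing to at most $A$, and whose hidden units come from a class of pseudodimension $d$. With $m$ training examples, the usual margin bounds are vacuous for margins below about $A\sqrt{d/m}$. We ask how small a margin suffices for the network that training is meant to produce, the one that minimizes squared error subject to the weight bound. We show that its misclassification probability is at most the proportion of training examples with margin less than $\gamma$, plus $(A^2d^2/(\gamma m))^{1/3}$ (ignoring log factors). The bound holds in expectation, for every distribution and all $\gamma$ at once, when the sample size is drawn from a window of length $m^{1/3}$. Thus the number of examples need only grow as $1/\gamma$, rather than $1/\gamma^2$. The same is true of other smooth cost functions. Lower bounds show that the exponent $1/3$ and the critical margin $A^2d^2/m$ are both best possible, up to log factors.

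**Index Terms** — neural networks, margins, least squares, leave-one-out analysis, computational learning theory.

## 1 Introduction

Bartlett [3] showed that a large network with small weights generalizes well if most training examples are classified correctly with some margin $\gamma$. For two-layer networks, his estimate of the misclassification probability is the proportion of examples that miss this margin, plus a penalty of roughly $(A/\gamma)\sqrt{d/m}$. An example that is correctly classified with a margin below $A\sqrt{d/m}$ must therefore be counted as a mistake.

The algorithms that motivate [3] minimize squared error, and the paper suggests that they escape the Vapnik-Chervonenkis lower bounds because they cannot fit the data on which those bounds are attained. Its theorems, however, apply equally to every network with small weights. This leaves a natural question. If a network actually minimizes the squared error among networks with small weights, how much margin does it need before its training performance can be believed?

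We show that, ignoring log factors, a margin of $A^2d^2/m$ is enough, and that for large $m$ a smaller margin is not. For a fixed accuracy, the sample size $A^2d/\gamma^2$ of [3] can be replaced by $A^2d^2/\gamma$. The result does not follow from any bound that is uniform over the class, and it fails if we bound the sum of the squares of the weights instead of the sum of their magnitudes.

The reason is as follows. Weight can be moved among the hidden units of an optimal network at no first-order cost. If such a move can change the output at some input, then adding or deleting a training example at that input must change the output there. Conversely, where examples have little influence the hidden units are redundant, and a network with few units gives a very accurate approximation. Networks with few units generalize, and this in turn limits the influence of the examples. The two estimates together give the bound.

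### 1.1 Outline of the paper

Section 2 states and proves the upper bound, and Section 3 gives the lower bounds. Section 4 applies the result to sigmoid networks and voting classifiers. Section 5 compares it with uniform bounds, and Section 6 lists some open problems.

## 2 Bounds on Misclassification Probability

We use the notation of [3] and, as there, assume that all sets considered are measurable. Let $P$ be a distribution on $X\times\{-1,1\}$, and let $z=((x_1,y_1),\dots,(x_m,y_m))$ be a sample. For $h:X\to\mathbb R$, put

$$\mathrm{er}_P(h)=P\{\mathrm{sgn}(h(x))\ne y\},\qquad \hat{\mathrm{er}}^\gamma_z(h)=\frac1m\left|\{i:y_ih(x_i)<\gamma\}\right|.$$

Let $F$ be a nonempty class of $[-1,1]$-valued functions on $X$ with pseudodimension at most $d$, where $d\ge1$. For $A\ge1$, let

$$H=\Big\{\sum_{j=1}^Nw_jf_j: N\in\mathbb N,\ f_j\in F,\ \sum_{j=1}^N|w_j|\le A\Big\}.$$

We call $N$ the number of units.

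**Definition 1** *A cost function is a function $\phi:\mathbb R\to\mathbb R$ that is either convex or non-increasing, has a Lipschitz derivative, and satisfies $\phi'<0$ on $[-1/2,1/2]$. Write $Q_z(h)=\sum_i\phi(y_ih(x_i))$. A training rule is a map $L$ from samples to $H$ such that, for every $m$ and every sample $z$ of length $m$,*

$$Q_z(L(z))\le\inf_{h\in H}Q_z(h)+1/m.$$

Examples are the squared error $(1-t)^2$, the squared error $(1-\tanh t)^2$ of a sigmoid output unit, and the logistic cost $\ln(1+e^{-t})$. Throughout, $C$ and $c$ denote positive constants that depend only on $\phi$ and may change from line to line.

The following theorem is the main result. Its sample size is slightly randomized, which a learner can arrange by discarding fewer than $m^{1/3}$ examples.

**Theorem 2** *Let $m\ge2$ and $J=\lceil m^{1/3}\rceil$. Suppose that the length of $z$ is uniform on $\{m,\dots,m+J-1\}$ and its examples are drawn independently from $P$. For every training rule $L$, the network $h=L(z)$ satisfies*

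$$\mathbf E\sup_{0<\gamma\le1/2}\gamma^{1/3}\left(\mathrm{er}_P(h)-\hat{\mathrm{er}}^\gamma_z(h)\right)\le C\left(\frac{A^2d^2}{m}\right)^{1/3}\log^2m.$$

*In particular, with probability at least $1-\delta$, every $\gamma$ in $(0,1/2]$ has*

$$\mathrm{er}_P(h)\le\hat{\mathrm{er}}^\gamma_z(h)+\frac{C\log^2m}{\delta}\left(\frac{A^2d^2}{\gamma m}\right)^{1/3}.$$

The uniform margin bounds of [3, 15] were sharpened in [10, 6, 12], and lower bounds appear in [7]. Alon et al. [1] recently obtained uniform convergence at the optimal rate and scale for general classes. No bound that is uniform over $H$ can reach margins below a constant times $A/\sqrt m$, even when $d=O(\log m)$ (see Section 5).

The closest earlier work is that of Koltchinskii and Panchenko [11]. They show that a convex combination generalizes better if it is nearly sparse, or if its terms have small variance at the training examples. These properties must be checked after training, whereas we derive a property of this kind from optimality.

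We also use the comparison of a network trained with and without one example, which is the basis of stability analysis [5, 4]. The margin bounds obtained from stability in [4] need the change in output to be small compared with $\gamma$, and we make no such assumption. Finally, for $\ell_1$-penalized regression with Gaussian noise, the total sensitivity of the fitted values equals the expected number of nonzero weights [16]. Lemma 5 below serves as a substitute for that identity when there is no such noise.

The proof of Theorem 2 has three parts. We first approximate the trained network with an error at each example that depends on the influence of that example. We then bound the difference between training and test performance in terms of the influences. Last, we show that the influences themselves produce such a difference.

We may assume that $Ad\le\sqrt m$, since otherwise the theorem is trivial. We may also assume that $L$ ignores the order of the examples: for each sample, use the ordering that makes the supremum in the theorem largest.

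Draw $2m$ independent examples, and let $h$ be the network trained on the first $m$. Let $h^i$ be the network trained after deleting example $i$ (if $i\le m$) or adding it (if $i>m$). Define

$$u_i=y_ih(x_i),\qquad u_i'=y_ih^i(x_i),\qquad \theta_i=\min\{|u_i-u_i'|,1/4\}+1/m.$$

Let $I$ be the set of $i$ with $|u_i|\le1/4$ and $|u_i-u_i'|\le1/4$. For a function $v$, write $\|v\|^2=\sum_{i=1}^{2m}v(x_i)^2$. Let $\pi$ denote truncation to $[-1/2,1/2]$.

**Lemma 3**

1. *Let $u^-$ and $u^+$ be the values, among $u_i$ and $u_i'$, obtained by training without and with example $i$. Then $\pi(u^-)\le\pi(u^+)+C/m$.*
2. *There is a constant $C_0$ such that, if $i\in I$ and both $h+v$ and $h-v$ are in $H$, then $|v(x_i)|\le C_0(\theta_i+\|v\|^2)$.*

**Proof:** For part 1, let $h^-$ and $h^+$ be the two networks, and let $Q^-$ be the cost on the smaller sample. Suppose that $\kappa=\pi(u^-)-\pi(u^+)>0$. If $\phi$ is non-increasing, put $g=h^-$. If $\phi$ is convex, let $g$ be the point of the segment from $h^+$ to $h^-$ with $y_ig(x_i)=\min\{u^-,1/2\}$. In both cases

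$$Q^-(g)\le Q^-(h^+)+2/m,\qquad \phi(y_ig(x_i))\le\phi(u^+)-c\kappa .$$

Since $h^+$ is within $1/m$ of optimal on the larger sample, $c\kappa\le3/m$.

For part 2, let $Q$ be the cost on the first $m$ examples. As $\phi'$ is Lipschitz, $Q(h+v)+Q(h-v)\le2Q(h)+C\|v\|^2$. Each term on the left is at least $Q(h)-1/m$, so

$$Q(h\pm v)\le Q(h)+1/m+C\|v\|^2.$$

The network $h^i$ is within $2/m$ of minimizing $g\mapsto Q(g)+\varsigma\phi(y_ig(x_i))$, where $\varsigma=-1$ for $i\le m$ and $\varsigma=1$ for $i>m$. Hence

$$\begin{aligned}
Q(h)+\varsigma\phi(u_i')&\le Q(h^i)+\varsigma\phi(u_i')+1/m\\
&\le Q(h\pm v)+\varsigma\phi(u_i\pm y_iv(x_i))+3/m\\
&\le Q(h)+\varsigma\phi(u_i)\pm\varsigma\phi'(u_i)y_iv(x_i)+C(1/m+\|v\|^2).
\end{aligned}$$

Choose the sign that makes the linear term nonpositive. The result follows because $|\phi'(u_i)|\ge c$ and $|\phi(u_i)-\phi(u_i')|\le C|u_i-u_i'|$ for $i\in I$. $\square$

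We need a version of Maurey's approximation lemma [14] that also preserves $k$ linear constraints. Rounding with both of these features has been studied by Bansal [2]. We give a direct proof of the form that we use.

**Lemma 4** *Let $\mu$ be a probability vector, let $R_j$ be vectors in a Euclidean space, and let $S_j\in\mathbb R^k$. Suppose that $\sum_j\mu_jR_j=0$ and $\sum_j\mu_jS_j=0$. Then there is a probability vector $\nu$ with at most $5k$ nonzero entries such that*

$$\sum_j\nu_jS_j=0,\qquad\Big\|\sum_j\nu_jR_j\Big\|^2\le\frac2k\sum_j\mu_j\|R_j\|^2.$$

**Proof:** By splitting entries, we may assume that every $\mu_j\le1/k$. Among probability vectors with all $\nu_j\le1/k$ and $\sum_j\nu_jS_j=0$, minimize

$$\Phi(\nu)=\Big\|\sum_j\nu_jR_j\Big\|^2+2\sum_j\nu_j(1/k-\nu_j)\|R_j\|^2.$$

The required inequality follows from $\Phi(\nu)\le\Phi(\mu)$. Choose a minimizer for which the number $n$ of entries in $(0,1/k)$ is least, and suppose that $n>2k+2$.

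Normalize the corresponding $n$ vectors $R_j$, leaving zero vectors unchanged. Their Gram matrix has trace at most $n$, so at most $n/2$ of its eigenvalues exceed 2. Since $n/2+k+1<n$, there is a nonzero $a$ supported on these entries for which $\sum a_j=0$, $\sum a_jS_j=0$, and $(a_j\|R_j\|)_j$ is orthogonal to the eigenvectors of those eigenvalues. The last condition gives $\|\sum a_jR_j\|^2\le2\sum a_j^2\|R_j\|^2$.

Thus $t\mapsto\Phi(\nu+ta)$ is a concave quadratic with a local minimum at 0, and so is constant. Moving along this line until an entry reaches 0 or $1/k$ contradicts the choice of $\nu$. Hence $n\le2k+2$. At most $k$ other entries are nonzero. $\square$

The next lemma is the key step. Maurey's lemma, as used in [13, 3], gives a squared error of $A^2/k$ with $k$ units. For a trained network, the error is far smaller at examples of small influence.

**Lemma 5** *Fix the $2m$ examples, let $1\le k\le m$, and put $r_k=A\sqrt m/k$. There is a random network $h_k\in H$ with at most $5k$ units such that, for $1\le i\le2m$,*

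$$\mathbf E\,(h_k(x_i)-h(x_i))^2\le\begin{cases}Cr_k\theta_i\,(r_k+\sqrt{\theta_i})&\text{if }|u_i|\le1/4,\\ CA^2/k&\text{otherwise.}\end{cases}$$

**Proof:** Write $h=\sum_j\mu_jg_j$, where $\mu$ is a probability vector and each $g_j$ is $\pm Af$ for some $f\in F$. Put $\xi_i(j)=g_j(x_i)-h(x_i)$ and $\langle s,t\rangle=\sum_j\mu_js(j)t(j)$. Each $\xi_i$ has mean zero under $\mu$, with $|\xi_i|\le2A$ and $\langle\xi_i,\xi_i\rangle\le A^2$.

Call $s$ admissible if it has mean zero and $|s|\le1$. For such $s$, the function $v=\sum_j\mu_js(j)g_j$ has $h\pm v\in H$ and $v(x_l)=\langle s,\xi_l\rangle$. So for $i\in I$, Lemma 3 gives

$$\langle s,\xi_i\rangle-C_0\sum_l\langle s,\xi_l\rangle^2\le C_0\theta_i .$$

Since $-C_0a^2=\min_b(b^2/(4C_0)-ab)$, the minimax theorem provides $b_i\in\mathbb R^{2m}$ such that $\rho_i=\xi_i-\sum_lb_{il}\xi_l$ satisfies

$$\langle s,\rho_i\rangle+\|b_i\|^2/(4C_0)\le C_0\theta_i\quad\text{for all admissible }s.$$

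Notice that $\max|\rho_i|\le2A(1+\sqrt{2m}\,\|b_i\|)$. Taking $s=0$, and then $s=\rho_i/\max|\rho_i|$ if $\rho_i\neq0$, we obtain

$$\|b_i\|^2\le C\theta_i,\qquad\langle\rho_i,\rho_i\rangle\le CA\theta_i(1+\sqrt{m\theta_i}).\tag{1}$$

For $i\notin I$, put $b_i=0$ and $\rho_i=\xi_i$.

For a probability vector $\nu$, the errors $e_i=\sum_j\nu_jg_j(x_i)-h(x_i)$ satisfy

$$e_i=\sum_j\nu_j\rho_i(j)+b_i\cdot e.$$

Fix weights $\lambda_i\ge0$ and let $M=\sum_i\lambda_ib_ib_i^T$. If $e$ is orthogonal to the top $k$ eigenvectors of $M$, then $e^TMe\le(\operatorname{tr}M/k)\|e\|^2$. In that case $\sum_i\lambda_ie_i^2\le2\|\sum_j\nu_jR_j\|^2$, where

$$R_j=\Big(\big(\sqrt{\lambda_i}\,\rho_i(j)\big)_i,\ \sqrt{\operatorname{tr}M/k}\,\big(\xi_l(j)\big)_l\Big).$$

Lemma 4, with these $k$ orthogonality constraints, gives a $\nu$ with at most $5k$ nonzero entries and

$$\sum_i\lambda_ie_i^2\le\sum_i\lambda_iV_i,\qquad\text{where }V_i=\frac4k\left(\langle\rho_i,\rho_i\rangle+\frac{2mA^2}{k}\|b_i\|^2\right).$$

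The vectors $(e_i^2)_i$ arising from such sparse $\nu$ form a compact set, and $\lambda\geq0$ was arbitrary. By the separation theorem, some convex combination of them is coordinatewise at most $(V_i)_i$. This defines $h_k$.

For $i\in I$, the claim follows from (1) and $A/k\le r_k^2$. For $i\notin I$ we have $V_i\le4A^2/k$. If in addition $|u_i|\le1/4$, then $\theta_i\ge1/4$, and the claim follows from $A^2/k\le r_k$. $\square$

The second part of the proof measures margins on a cube root scale. Let $\psi(t)=\sqrt[3]{\pi(t)}$, and let $\Psi$ be the family of functions obtained by truncating $\psi$ to a subinterval of $[-1,1]$ that contains 0. In particular, $\psi\in\Psi$. For $\chi\in\Psi$, $g\in H$ and $a\in\mathbb R^{2m}$, define

$$\chi[g]=\big(\chi(y_ig(x_i))\big)_{i=1}^{2m},\qquad T(a)=\frac1m\sum_{i\le m}a_i-\frac1m\sum_{i>m}a_i.$$

The following lemma is the standard permutation argument, combined with a splitting into $\ell_1$ and $\ell_2$ parts.

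**Lemma 6** *With probability at least $1-1/m$, the following holds for all $k\le m$, all $\chi\in\Psi$, and all $g,g'\in H$ with at most $10k$ units. If $p,q\ge0$ and $|\chi[g]-\chi[g']|\le p+q$ coordinatewise, then*

$$m\,|T(\chi[g]-\chi[g'])|\le\|p\|_1+C\sqrt{kd\log m}\,(\|q\|_2+1).$$

**Proof:** Condition on the $2m$ examples, and swap examples $i$ and $i+m$ independently with probability $1/2$. This preserves their distribution.

Haussler and Long [9] show that, on $n\ge d$ points, $F$ has an $\ell_\infty$ cover of radius $\beta\le1$ and size at most $(2en/(\beta d))^d$ (see [3], Lemma 23). Quantizing the output weights, the networks with at most $10k$ units have an $\ell_\infty$ cover of radius $m^{-3}$ and size $\exp(Ckd\log m)$. Quantize also the truncation levels of $\chi$, and use $|\psi(s)-\psi(t)|\le2|s-t|^{1/3}$. It follows that the vectors $\chi[g]-\chi[g']$ have an $\ell_1$ cover of radius $C$ and size $\exp(Ckd\log m)$.

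For $t>0$, let $N_t(a)=\min\{\|p\|_1+t\|q\|_2:a=p+q\}$. For fixed $a$, Hoeffding's inequality applied to the minimizing $q$ shows that $m|T(a)|>N_t(a)$ with probability at most $2\exp(-t^2/4)$. Take $t=C\sqrt{kd\log m}$, and a union bound over the cover and over $k$. Both $mT$ and $N_t$ are 1-Lipschitz in $\ell_1$, so the inequality extends from the cover to all the vectors, with an additive constant. $\square$

Define

$$\Delta_i=|\psi(u_i)-\psi(u_i')|+m^{-1/3},\qquad D=\frac1m\sum_{i=1}^{2m}\Delta_i,\qquad\epsilon=\left(\frac{A^2d^2}{m}\right)^{1/3}\log^2m.$$

**Lemma 7** *On the event of Lemma 6, every $\chi\in\Psi$ has $|T(\chi[h])|\le D/4+C\epsilon$.*

**Proof:** For $s>0$, let $\omega(u,s)=s/(|u|+s)^{2/3}$, and let $\omega(u,0)=0$. This function is subadditive in $s$, and

$$\omega(u,\lambda s)\le\max\{\lambda,\lambda^{1/3}\}\,\omega(u,s).\tag{2}$$

Factoring a difference of cubes shows that $|\sqrt[3]{u\pm s}-\sqrt[3]u|$ is within constant factors of $\omega(u,s)$. Consequently

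$$|\psi(u\pm s)-\psi(u)|\le C\omega(u,s),\qquad\text{and}\qquad\omega(u_i,\theta_i)\le C\Delta_i\ \text{ if }|u_i|\le1/4.\tag{3}$$

Let $k$ range over the powers of two up to $m$. Take $h_k$ from Lemma 5, and put $\delta_{ki}=|\psi(y_ih_k(x_i))-\psi(u_i)|$. Expectations in this proof are over the $h_k$ only. If $|u_i|\le1/4$, then Lemma 5, (2) and (3) give

$$\mathbf E\delta_{ki}^2\le C\omega(u_i,s)^2,\qquad\text{where }s^2=r_k\theta_i(r_k+\sqrt{\theta_i}).$$

Fix a constant $\eta\in(0,1/2)$. There are three cases.

(i) Suppose that $|u_i|\le1/4$ and $r_k<\eta\sqrt{\theta_i}$. Then $s/\theta_i\le(2r_k/\sqrt{\theta_i})^{1/2}\le1$, so

$$\mathbf E\delta_{ki}\le C(r_k/\sqrt{\theta_i})^{1/6}\Delta_i.$$

For fixed $i$, the sum over these $k$ is geometric, and is at most $C\eta^{1/6}\Delta_i$. Choose $\eta$ so that this is at most $\Delta_i/16$. From now on, constants may depend on this choice.

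(ii) Suppose that $|u_i|\le1/4$ and $r_k\ge\eta\sqrt{\theta_i}$. Then $\eta\theta_i\le s\le Cr_k\sqrt{\theta_i}$, so

$$\omega(u_i,s)^2\le\frac{s}{(|u_i|+s)^{1/3}}\le Cr_k\,\omega(u_i,\theta_i)^{1/2}.$$

Hence $\mathbf E\delta_{ki}^2\le Cr_k\sqrt{\Delta_i}$.

(iii) Suppose that $|u_i|>1/4$. Then $\omega(u_i,t)\le Ct$ for all $t\geq0$, so $\mathbf E\delta_{ki}^2\le CA^2/k$.

Write $(\delta_{ki})_i=p_k+q_k$, where $p_k$ contains the entries from case (i) and $q_k$ the rest. Since $\sum_i\sqrt{\Delta_i}\le m\sqrt{2D}$, we have

$$\sum_k\mathbf E\|p_k\|_1\le\frac{mD}{16},\qquad k\,\mathbf E\|q_k\|_2^2\le Cm\,(A\sqrt{mD}+A^2).\tag{4}$$

We now chain the approximations. Let $K$ be the largest power of two not exceeding $m$. By Carathéodory's theorem, some $h_{2K}\in H$ with at most $2m+1\le10K$ units agrees with $h$ at all $2m$ points. Put $p_{2K}=q_{2K}=0$. Then

$$\chi[h]=\chi[h_1]+\sum_k\big(\chi[h_{2k}]-\chi[h_k]\big).$$

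The first term is bounded by 1, and the $k$th difference by $(p_k+p_{2k})+(q_k+q_{2k})$. Apply Lemma 6 to each term (with $g'=0$ for the first), take expectations, and use (4). This gives

$$|T(\chi[h])|\le\frac D8+C\log^{3/2}m\left(\Big(\frac{Ad}{\sqrt m}\Big)^{1/2}D^{1/4}+A\sqrt{\frac dm}\right).$$

The lemma follows from $xD^{1/4}\le D/8+Cx^{4/3}$ and $Ad\le\sqrt m$. $\square$

It remains to bound $D$. Training on an example can hardly decrease its margin, so the influences cannot cancel.

**Proof:** (of Theorem 2) Consider the network trained on $j$ examples. Let $a_j$ be the expectation of $\psi$ of its margin on a training example, and $b_j$ the same expectation on an independent example. Put $D_j=a_j-b_{j-1}$, so that $|D_j|\le2$.

By part 1 of Lemma 3, $\psi(u^+)-\psi(u^-)\ge-Cm^{-1/3}$. The expectation of this difference is $D_m$ for $i\le m$, and $D_{m+1}$ for $i>m$. Hence $\mathbf ED\le D_m+D_{m+1}+Cm^{-1/3}$. Since $|T(\chi[h])|\le2$ always, Lemmas 6 and 7 give

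$$\mathbf E\sup_{\chi\in\Psi}|T(\chi[h])|\le\tfrac14(D_m+D_{m+1})+C\epsilon.\tag{5}$$

The same argument applies to each sample size $j$ in $\{m,\dots,m+J-1\}$, with the same $\epsilon$ up to a constant. At size $j$ we have $\mathbf ET(\psi[h])=a_j-b_j$, so

$$D_{j+1}=(a_{j+1}-a_j)+(a_j-b_j)\le a_{j+1}-a_j+\tfrac14(D_j+D_{j+1})+C\epsilon.$$

Let $\Sigma=\sum_j(D_j+D_{j+1})$, summed over these $J$ sizes. Then $\sum_jD_{j+1}\ge\Sigma/2-2$, and the differences $a_{j+1}-a_j$ sum to at most 2. Therefore

$$\Sigma\le16+CJ\epsilon\le CJ\epsilon.$$

So the average of the left side of (5) over the $J$ sample sizes is at most $C\epsilon$.

Finally, for $\gamma\le1/2$, let $\chi_\gamma$ be the truncation of $\psi$ to $[0,\gamma^{1/3}]$. It satisfies

$$1\{t\le0\}\le1-\gamma^{-1/3}\chi_\gamma(t)\le1\{t<\gamma\}.$$

Thus $\gamma^{1/3}(\mathrm{er}_P(h)-\hat{\mathrm{er}}^\gamma_z(h))\le\mathbf E[T(\chi_\gamma[h])\mid z]$, which proves the first assertion. The supremum in the theorem is nonnegative, so the second assertion follows from Markov's inequality. $\square$

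## 3 Lower Bounds

In this section, $\phi$ is the squared error and $h$ is any exact minimizer over $H$. We take $A\ge2$, take $m$ larger than a universal constant, and write $\Lambda=\ln m$. The length of the sample may have any given distribution on $\{m,\dots,2m\}$. We write $a\asymp b$ if $a/b$ lies between two positive constants. Recall that a class of $n$ functions has pseudodimension at most $\log_2n$.

The first result shows that Theorem 2 has the right dependence on $A$, $\gamma$ and $m$.

**Theorem 8** *If $A^2/m\le\gamma\le m^{-1/2}$, there are a class $F$ with $|F|\le m$ and a distribution $P$ for which*

$$\mathbf E\left(\mathrm{er}_P(h)-\hat{\mathrm{er}}^\gamma_z(h)\right)\ge\frac c\Lambda\left(\frac{A^2}{\gamma m}\right)^{1/3}.$$

The second shows that the factor $d^2$ is needed.

**Theorem 9** *Let $d\ge\Lambda^3$ be an integer with $A^4d^5\le m$, and let $\gamma=A^2d^2/(m\Lambda^4)$. There are a class $F$ with $|F|\le4^d$ and a distribution $P$ for which $\mathrm{er}_P(h)\ge1/6$ always, while $\mathbf E\,\hat{\mathrm{er}}^\gamma_z(h)\to0$ as $m\to\infty$, uniformly in $A$ and $d$.*

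Both constructions use an input space with three parts: a single point $x_0$ and finite sets $X_1$ and $X_2$. Each part has probability $1/3$, spread uniformly. Labels are fair coin tosses on $X_1$ and equal 1 elsewhere, so every function has misclassification probability at least $1/6$. The network overfits on $X_1$, the examples in $X_2$ act as a quadratic penalty on its weights, and $x_0$ forces the weights to be nonnegative.

We take $F=V/A$ for a finite set $V$ of functions that are bounded by $A$ and equal $1/2$ at $x_0$. Then $H$ is the convex hull of $V\cup-V$. Let $\langle\cdot,\cdot\rangle_z$ denote the sum of products over the sample. Suppose that $g$ lies in the convex hull of $V$ and

$$0\le\langle y-g,v\rangle_z\le\langle y-g,g\rangle_z\quad\text{for all }v\in V.\tag{6}$$

Then $g$ minimizes the squared error over $H$, and by strict convexity $h$ agrees with $g$ on the sample.

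In both proofs $V$ is chosen at random, independently of the sample. The required properties, including boundedness, hold with high probability, so averaging gives a fixed $V$.

**Proof:** (of Theorem 8) Let $B\asymp m\Lambda^{-2}(A^2/(\gamma m))^{2/3}$ be a power of two. Then $m/B\ge c\Lambda^2$ and $\gamma m/B\to0$. Let $|X_1|=B$ and $|X_2|=2B$.

Index the coordinates of $\mathbb R^{2B}$ by pairs $(l,\pm)$, and define $(Gu)_{l,\pm}=\pm u_l$ for $u\in\mathbb R^B$. Let $U$ be a Hadamard matrix of order $2B$ whose columns are multiplied by independent random signs. For $u\in\mathbb R^B$ and $s\in\mathbb R^{2B}$, let $g_{u,s}$ equal $1/2$ at $x_0$, equal $u$ on $X_1$, and equal

$$\mathbf 1+\tau U(Gu+s-2\gamma\mathbf 1)\quad\text{on }X_2,\qquad\text{where }\tau=\frac{c_1A}{\gamma B\sqrt\Lambda}.$$

Let $V$ consist of the following $4B$ functions $g_{u,s}$. Either $s=0$ and $u=\pm6\gamma\sqrt B\,b$, with $b$ a column of a Hadamard matrix of order $B$; or $u=0$ and $s$ is $24\gamma B$ times a standard basis vector.

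By Hoeffding's inequality, with probability $1-O(1/m)$ all $\|UGb\|_\infty$ are at most $C\sqrt{B\Lambda}$. In that case $V$ is bounded by $A$, for a small enough constant $c_1$. The coefficients of $u$ in the basis of the $b$'s have $\ell_1$ norm at most $\|u\|_2$. Hence the convex hull of $V$ contains $g_{u,s}$ whenever $\|u\|_\infty\le3\gamma$ and $0\le s\le6\gamma$.

Let $N_0$, $n_l$ and $N_j$ count the examples at $x_0$, at $l\in X_1$ and at $j\in X_2$. Let $S_l$ be the sum of the labels at $l$. With probability $1-O(1/m)$,

$$N_0\ge m/4,\qquad n_l,N_j\asymp m/B,\qquad|S_l|\le C\sqrt{m\Lambda/B}\quad\text{for all }l,j.$$

Then the matrix $M=\tau^2U^T\mathrm{diag}(N_j)U$ has $\|M^{-1}\|\le C/(\tau^2m)$. Let $p^0$ be the positive part of $GS$. Hoeffding's inequality over the random signs shows that, with probability $1-O(1/m)$,

$$\|M^{-1}p^0\|_\infty\le C\sqrt\Lambda\,\|M^{-1}\|\,\|p^0\|_\infty.$$

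Assume that all these events hold.

Consider the box of vectors $u$ with $u_l=0$ if $S_l=0$, and $\gamma\le\mathrm{sgn}(S_l)u_l\le3\gamma$ otherwise. For $u$ in this box, let $p$ be the positive part of $G\,(S_l-n_lu_l)_l$, and let $e=M^{-1}p$. Since $n_l|u_l|<1$, the vector $p$ has the same support as $p^0$, and $0\le p\le p^0$. Also $\|p-p^0\|_2\le C\gamma m/\sqrt B\le C\sqrt{m/B}$. Therefore

$$\|e\|_\infty\le\frac{C\Lambda\sqrt{m/B}}{\tau^2m}\le\frac{C\gamma}\Lambda\le\gamma.$$

For each $l$ with $S_l\ne0$, replace $u_l$ by $\varsigma(2\gamma+e_{l,\varsigma})$, where $\varsigma=\mathrm{sgn}(S_l)$. This maps the box continuously into itself, so it has a fixed point $u$. Put $s=e-Gu+2\gamma\mathbf 1$. Then $0\le s\le6\gamma$ and $p\cdot s=0$.

We verify (6) for $g=g_{u,s}$. Using $G^Tp=(S_l-n_lu_l)_l$ and $Me=p$, we find that for all $u'$ and $s'$,

$$\langle y-g,g_{u',s'}\rangle_z=\lambda-p\cdot s',\qquad\text{where }\lambda=\frac{N_0}4+2\gamma\|p\|_1-\tau\sum_jN_j(Ue)_j.$$

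The squared error of $g$ on $X_2$ is $e^TMe=p\cdot e\le2m\gamma\le2\sqrt m$. By the Cauchy-Schwarz inequality, the last term of $\lambda$ is therefore $o(m)$, so $\lambda\ge m/20$. For members of $V$ we have $0\le p\cdot s'\le24\gamma B\|p^0\|_\infty=o(m)$. Since $p\cdot s=0$, (6) follows.

Thus at most $8\sqrt m$ examples outside $X_1$ have margin less than $1/2$. An example $(l,y)$ in $X_1$ has margin at least $\gamma$ if $yS'\ge0$, where $S'$ is the sum of the other labels at $l$. This has probability $(1+\Pr(S'=0))/2$.

The variable $S'$ has variance at most $m/B$. Its characteristic function is nonnegative, so 0 is its most likely value, and Chebyshev's inequality gives $\Pr(S'=0)\ge c\sqrt{B/m}$. Hence

$$\mathbf E\,\hat{\mathrm{er}}^\gamma_z(h)\le\frac16-c\sqrt{B/m}+O(m^{-1/2}),$$

which gives the result. $\square$

**Proof:** (of Theorem 9) Let $k\asymp m\Lambda/d$ be a power of two, let $U$ be a Hadamard matrix of order $k$, and let $|X_1|=m^4$ and $|X_2|=k$. Put $\eta=A^2d^{3/2}/(\sqrt m\,\Lambda^3)$, so that $\eta d\le\Lambda^{-3}$.

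The set $V$ has $k$ groups of $2^d$ functions $v_{ja}$. On $X_2$, every member of group $j$ equals $\mathbf 1+(A/4)U(\mathbf e_j-\mathbf 1/k)$, where $\mathbf e_j$ is a standard basis vector. On $X_1$ we put $v_{ja}=\eta Z_{ja}$, where all values of all the $Z_{ja}$ are independent standard normal variables.

With probability tending to 1, these variables are at most $C\sqrt d$ in magnitude, so $V$ is bounded by $A$ and is uniformly $o(1)$ on $X_1$. Also, $x_0$ occurs at least $m/4$ times, each point of $X_2$ occurs $\asymp m/k$ times, and the $n\asymp m$ inputs in $X_1$ are distinct.

Restrict $Z_{ja}$ to those $n$ inputs, and let $y$ be their label vector. Write $Z_{ja}=\alpha_{ja}y/\sqrt n+Z_{ja}^\perp$, with $Z^\perp_{ja}$ orthogonal to $y$. The $\alpha_{ja}$ are standard normal and independent of the $Z_{ja}^\perp$. Define $\alpha_0\asymp\sqrt d$ by $\Pr(\alpha_{ja}\ge\alpha_0)=3\Lambda2^{-d}$, and let $E=\{(j,a):\alpha_{ja}\ge\alpha_0-1/\alpha_0\}$. Standard Gaussian estimates show that, with probability tending to 1:

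(a) Each group contains some $\alpha_{ja}\ge\alpha_0$, and no $\alpha_{ja}$ exceeds $\alpha_0+3\Lambda/\alpha_0$.

(b) We have $|E|\le m$, since $\mathbf E|E|\le Ck\Lambda=o(m)$, and the matrix with columns $Z_{ja}^\perp$, $(j,a)\in E$, has norm at most $C\sqrt m$.

(c) Each $Z_{ja}$ has squared norm at most $Cm$, and distinct ones have inner products at most $C\sqrt{md}$ in magnitude.

Let $g=\sum w_{ja}v_{ja}$ minimize the squared error over the convex hull of $V$. Put $t_j=\sum_aw_{ja}$ and $u=\eta\sum w_{ja}Z_{ja}$, and let $\mathcal E$ be the squared error of $g$ on $X_2$.

Compare $g$ with the function that gives weight $1/k$ to one member of each group having $\alpha_{ja}\ge\alpha_0$. That function has no error on $X_2$, and by (a) and (b) its values on the examples in $X_1$ have squared norm at most $C\eta^2d\le1$. So (a) gives

$$cA^2m\|t-\mathbf 1/k\|_2^2\le\mathcal E\le6\eta\sqrt n\,\Lambda/\alpha_0+1\le CA^2d/\Lambda^2.$$

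It follows that $\|w\|_2\le\|t\|_2\le2/\sqrt k$. By (c), we then have $|u\cdot Z_{ja}|\le C\eta\sqrt{md}$ for all $j$ and $a$.

If $w_{ja}>0$, optimality implies that $a$ maximizes $(y-u)\cdot Z_{ja}=\sqrt n\,\alpha_{ja}-u\cdot Z_{ja}$ within its group. Hence $\alpha_{ja}\ge\alpha_0-C\eta\sqrt d$, and so $(j,a)\in E$. By (b), therefore,

$$u/\eta=\bar\alpha\,y/\sqrt n+\zeta,\qquad\text{with }\bar\alpha\ge c\sqrt d\ \text{ and }\ \|\zeta\|_2^2\le Cm/k\le Cd/\Lambda.$$

So all but $Cn/\Lambda$ of the examples in $X_1$ have margin at least $c\eta\sqrt{d/m}\ge\gamma$. At most $4\mathcal E=o(m)$ other examples have margin less than $1/2$.

Finally we check (6). Its second inequality holds by the choice of $g$. For the first, $x_0$ contributes at least $m/16$, the set $X_1$ contributes $o(m)$, and $X_2$ contributes at most $A\sqrt{2m\mathcal E}=o(m)$ in magnitude. $\square$

## 4 Neural Networks

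A unit that composes an affine function on $\mathbb R^n$ with a fixed non-decreasing function has pseudodimension at most $n+1$ [8]. So Theorem 2 gives the following result, whose first part concerns the networks of [3], Theorem 28, part 1.

**Corollary 10** *Let $z$ and $h=L(z)$ be as in Theorem 2, and let $0<\gamma\le1/2$.*

1. *If $\sigma:\mathbb R\to[-1,1]$ is non-decreasing and $F=\{x\mapsto\sigma(w\cdot x+w_0):w\in\mathbb R^n,\ w_0\in\mathbb R\}$, then*

$$\mathbf E\,\mathrm{er}_P(h)\le\mathbf E\,\hat{\mathrm{er}}^\gamma_z(h)+C\left(\frac{A^2n^2}{\gamma m}\right)^{1/3}\log^2m.$$

2. *If $F$ consists of $n\ge2$ functions, such as the coordinates on $[-1,1]^n$ or the base classifiers of a voting method, the same bound holds with $\log^2n$ in place of $n^2$.*

The number of hidden units is unrestricted, as are the input weights in part 1. Any $n$ functions can be regarded as input coordinates, so Theorems 8 and 9 are lower bounds for part 2. They apply even to linear least squares with an $\ell_1$ constraint.

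## 5 Discussion

Ignoring log factors, Theorem 2 improves on the penalty $(A/\gamma)\sqrt{d/m}$ when $\gamma<(A^2/(dm))^{1/4}$. For larger margins the uniform bound is better. Truncating $\psi$ to $[-\gamma^{1/3},0]$ in the last step of the proof gives the corresponding lower bound on $\mathrm{er}_P(h)$. So the ordinary training error estimates the misclassification probability to within the penalty of Theorem 2, plus the proportion of examples with $|h(x_i)|<\gamma$.

Training is essential. Let $B$ be a power of two with $4m\le B<8m$, and let $F$ be the set of columns of a Hadamard matrix, viewed as functions on $B$ points. Then $d\le\log_2(8m)$, and $H$ contains every function with values $\pm A/\sqrt B$. Suppose that the inputs are uniform and all labels are 1. For any sample of length at most $2m$, some member of $H$ has margin $A/\sqrt B$ on every example and misclassification probability at least $1/2$.

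The type of weight bound is also essential. Let $H$ be the class of linear functions of Euclidean norm at most $A\le\sqrt m$. Draw $m$ inputs from a very large orthonormal set, with random labels. With high probability the least squares solution has margin $A/\sqrt m$ on every example, and its misclassification probability is $1/2$. This class has fat-shattering dimension at most $A^2/\gamma^2$, so the uniform theory gives it essentially the same guarantee as a class with an $\ell_1$ bound. For trained networks, the two kinds of bound need margins of different orders.

## 6 Further Work

The random sample size in Theorem 2 is used only to make the differences $a_{j+1}-a_j$ telescope. We have not proved the bound for each fixed $m$, nor with logarithmic dependence on $1/\delta$. Theorems 8 and 9 show separately that the exponent $1/3$ and the factor $d^2$ are needed, and we do not know whether one construction attains both.

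It would be interesting to extend the result to the deeper networks of [3], in which every layer has small weights and unbounded width. Their hidden units can have infinite pseudodimension, and the Euclidean example of Section 5 shows that a bound on the fat-shattering dimension cannot take its place. A proof would have to use optimality in every layer.
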